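# Exact Limits for Counting an Arbitrary Number of Spikes in Large Wigner Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the spikes of a deformed Gaussian Orthogonal Ensemble can be counted when their number may be proportional to the dimension. Around a signal with any limiting spectrum, we find the limiting Fisher information of the eigenvalues and the Gaussian limit of the likelihood ratio. Both are given by a conformal map of an explicit planar domain. The minimax risk for testing $k_0$ known spikes against $k_1-k_0$ further spikes of strength at least $\lambda$ is $\operatorname{erfc}\big(\frac{k_1-k_0}{4}\sqrt{\log(1/q)}\big)+o(1)$, where $q$ is the probability that a Brownian excursion from $0$ to $\lambda$ stays in that domain. For about $\alpha n$ spikes of unknown strengths at least $\lambda$, exact counting has the sharp threshold $\lambda=(\alpha^{1/3}+(1-\alpha)^{1/3})^{3/2}$. Below it, the minimax counting error is a power of $n$ whose exponent we identify. The likelihood ratio theorem also holds for sample covariance matrices with a general population spectrum.

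**Keywords:** Spiked Wigner matrices, Extensive rank, Likelihood ratio, Signed cycles, Rank estimation

## 1. Introduction

Detection in spiked matrix models is well understood when the null hypothesis is pure noise or has bounded rank (Onatski et al., 2013, 2014; Montanari et al., 2015; Ke, 2016; Banerjee and Ma, 2018; Chung and Lee, 2019; El Alaoui et al., 2020; Johnstone and Onatski, 2020; Jung et al., 2020; Chen and Li, 2026; Choo et al., 2026). Sankaranarayanan, Mukherjee and Mukherjee (2025) posed the minimax problem of testing $k_0$ against $k_1$ spikes when both numbers may grow. They studied the exact risk for bounded $k_1$, and rates for unbounded $k_1$.

The problem changes when $k_0$ is proportional to $n$. The null is then far from pure noise, and both likelihoods are spherical integrals of extensive rank. Their logarithms are known up to $o(n^2)$ (Guionnet and Zeitouni, 2002). This suffices for mutual information (Pourkamali et al., 2023), but one extra spike may change the log-likelihood by only $O(1)$. Spikes can be counted when a gap in the limiting spectrum separates them from the noise (Bai and Silverstein, 1999; Capitaine et al., 2011). To our knowledge, no converse was known. For general covariance nulls, Dobriban (2017) optimized power within the class of linear spectral statistics.

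This paper finds the likelihood ratio at every rank. It follows that linear spectral statistics are optimal among all tests when the eigenvectors are unknown. It also follows that exact counting is impossible unless the limiting spectral density vanishes somewhere between noise and spikes.

Sections 1.1 and 1.2 fix the notation and the testing problems. Section 2 gives the likelihood ratio and the lower bounds, and Section 3 gives the matching procedures. Section 4 explains the proofs, Section 5 works out an example, and Section 6 lists open questions. Complete proofs are in the appendices.

### 1.1. Notation and terminology

The matrix $W$ is $\mathrm{GOE}(n)$: it is symmetric, with independent centered Gaussian entries of variance $1/n$ above the diagonal and $2/n$ on it. We write $\tau(A)=\operatorname{tr}(A)/n$. The upper half-plane is $\mathbb H$, and $O^+=O\cap\mathbb H$. A set is *symmetric* if it is invariant under conjugation. A holomorphic function is *real* if $g(\bar z)=\overline{g(z)}$.

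Divided differences are written $g[x_1,\dots,x_m]$, and $\sum^{\neq}$ runs over tuples of distinct indices. Convergence of measures is weak convergence. Constants $C,c>0$ do not depend on $n$. Tests are *asymptotically powerful* if their risk tends to $0$, and *asymptotically powerless* if its lower limit is at least $1$.

### 1.2. Setup and mathematical formalization

We observe
$$X=U\operatorname{diag}(\theta)U^T+W,$$
where $U$ is an unknown orthogonal matrix. The spikes are the nonzero coordinates of $\theta\in\mathbb R^n$. For $k_0<k_1\le n$ we consider two problems.

- **(K) Known primary spikes.** Under $H_0$, $\theta$ consists of $k_0$ given spikes and $n-k_0$ zeros. Under $H_1$, $k_1-k_0$ of the zeros are replaced by unknown values at least $\lambda$.
- **(U) Unknown spikes.** Under $H_j$ there are $k_j$ spikes, with unknown values in $[\lambda,\beta]$. Here $0<\lambda<\beta$ are fixed.

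The risk of a test is its largest type I error plus its largest type II error. The infimum over all tests based on $X$ is $\mathrm{Risk}_n^*$.

Let $P_\theta$ be the law of the eigenvalues $\eta_1\ge\dots\ge\eta_n$ of $X$. It does not depend on $U$, and the eigenvalues are sufficient when $U$ is Haar distributed. So $\mathrm{Risk}_n^*$ equals the minimax risk in the family $(P_\theta)$. Write
$$p_\theta=\frac{dP_\theta}{dP_0},\qquad s_i=\frac{\partial\log p_\theta}{\partial\theta_i},\qquad \mu_\theta=\frac1n\sum_i\delta_{\theta_i}.$$

For a nonzero finite measure $\mu$ on $\mathbb R$, define
$$F_\mu(z)=\int\frac{d\mu(x)}{|z-x|^2},\qquad J_\mu(z)=z+\int\frac{d\mu(x)}{z-x},$$
$$\Omega_\mu=\{z\in\mathbb C:F_\mu(z)>1\},\qquad D_\mu=\{z\in\mathbb H:F_\mu(z)<1\}.$$
Note that $\operatorname{Im}J_\mu(z)=(1-F_\mu(z))\operatorname{Im}z$. We use three facts from Biane (1997).

1. There is a continuous $y_\mu\ge0$ with $\Omega_\mu=\{x+iy:|y|<y_\mu(x)\}$ and $D_\mu=\{x+iy:y>y_\mu(x)\}$.
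2. $J_\mu$ maps $D_\mu$ conformally onto $\mathbb H$.
3. For a probability measure $\mu$, $J_\mu^{-1}(z)-z$ is the Stieltjes transform of the free convolution of $\mu$ with the semicircle law. The map $x\mapsto J_\mu(x+iy_\mu(x))$ is a homeomorphism of $\mathbb R$, and the density of the convolution at the image of $x$ is $y_\mu(x)/\pi$.

Each component $O$ of $\Omega_\mu$ is symmetric and simply connected. Let $\phi$ be a real conformal map of $O$ onto the unit disc, increasing on $O\cap\mathbb R$. Then $\psi=\phi/(1+\phi^2)$ maps $O^+$ conformally onto $\mathbb H$. For real $x,x'\in\Omega_\mu$, define
$$R_\mu(x,x')=\frac12\left[\frac1{(x-x')^2}-\frac{\psi'(x)\psi'(x')}{(\psi(x)-\psi(x'))^2}\right],\tag{1}$$
where the second term is omitted if $x$ and $x'$ lie in different components. The kernel does not depend on the choice of $\phi$. It extends continuously to the diagonal, where it equals $-1/12$ times the Schwarzian derivative of $\psi$.

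## 2. Lower Bounds: Regimes where the Spikes Cannot Be Counted

The main theorem places no restriction on the rank or the norm of the signal.

**Theorem 1** *Suppose that $\mu_\theta$ converges to a probability measure $\mu$. Let $K\subset\Omega_\mu\cap\mathbb R$ be compact.*

*(a) Uniformly over $i,j$ with $\theta_i,\theta_j\in K$, we have $\mathbb E_\theta[s_is_j]=R_\mu(\theta_i,\theta_j)+o(1)$.*

*(b) Let $\|\theta'-\theta\|_1=O(1)$, and suppose that $K$ contains the segment from $\theta_i$ to $\theta_i'$ whenever they differ. If*
$$V_n:=\sum_{i,j}\int_{\theta_i}^{\theta_i'}\!\!\int_{\theta_j}^{\theta_j'}R_\mu(x,x')\,dx'\,dx\longrightarrow V,$$
*then under $P_\theta$,*
$$\log\frac{dP_{\theta'}}{dP_\theta}\xrightarrow{d}N(-V/2,\,V).$$
*In particular the two laws are mutually contiguous, and the smallest sum of errors tends to $\operatorname{erfc}(\sqrt{V/8})$. Tests based on linear spectral statistics come arbitrarily close to this value.*

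For problem (K), suppose that the null spectrum satisfies $\mu_\theta\to\mu$ and $\limsup k_0/n<1$. Then $\mu$ has an atom at $0$, so $0\in\Omega_\mu$. Define
$$\lambda_*=\inf\{x>0:F_\mu(x)\le1\},\qquad q_\mu(\lambda)=\frac{\lambda^2\psi'(0)\psi'(\lambda)}{(\psi(\lambda)-\psi(0))^2}\quad(0<\lambda<\lambda_*),\tag{2}$$
and set $q_\mu(\lambda)=0$ for $\lambda\ge\lambda_*$. Thus $q_\mu(\lambda)$ is the ratio of the boundary Poisson kernels of $\Omega_\mu^+$ and $\mathbb H$ between $0$ and $\lambda$. Equivalently, it is the probability that a Brownian excursion in $\mathbb H$ from $0$ to $\lambda$ stays in $\Omega_\mu$ (Lawler et al., 2003; Virág, 2003).

**Theorem 2** *In problem (K), under these assumptions and for arbitrary sequences $k_1>k_0$ and $\lambda>0$,*
$$\mathrm{Risk}_n^*=\operatorname{erfc}\left(\frac{k_1-k_0}4\sqrt{\log\frac1{q_\mu(\lambda)}}\right)+o(1).$$
*If $k_1-k_0$ is bounded and $\lambda$ is fixed, an asymptotically powerful test exists if and only if $\lambda\ge\lambda_*$.*

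**Remark**

1. If $k_0=o(n)$, then $\Omega_\mu$ is the unit disc and $q_\mu(\lambda)=(1-\lambda^2)_+$. This recovers the bounded-rank formula in Chung and Lee (2019), Jung et al. (2020) and Sankaranarayanan et al. (2025), where the $\lambda$ under the logarithm must be read as the squared spike strength.
2. If $\lambda\to0$ and $(k_1-k_0)\lambda\to t$, the risk tends to $\operatorname{erfc}\big(t\sqrt{R_\mu(0,0)/8}\big)$. This gives the exact constant at the rate studied by Sankaranarayanan et al. (2025).

For problem (U), suppose that $k_0/n\to\alpha\in(0,1)$. Let $\gamma(\mu)$ be the probability that planar Brownian motion started at $0$ hits $[\lambda,\beta]$ before leaving $\Omega_\mu$. Put
$$\lambda_c(\alpha)=\big(\alpha^{1/3}+(1-\alpha)^{1/3}\big)^{3/2},\qquad \gamma^*=\sup_\nu\gamma\big((1-\alpha)\delta_0+\alpha\nu\big),$$
where $\nu$ ranges over probability measures on $[\lambda,\beta]$. We have $\gamma^*<1$ because $y_\mu\le1$. On $(0,\lambda)$ the function $F_\mu$ is largest when $\nu=\delta_\lambda$, and
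$$\min_{0<x<\lambda}\left[\frac{1-\alpha}{x^2}+\frac\alpha{(\lambda-x)^2}\right]=\frac{\lambda_c(\alpha)^2}{\lambda^2}.\tag{3}$$
Hence $\gamma^*>0$ exactly when $\lambda<\lambda_c(\alpha)$.

**Theorem 3** *In problem (U), let $\lambda<\lambda_c(\alpha)$. If $k_1-k_0\le n^{\gamma^*-\varepsilon}$ for some $\varepsilon>0$, then all tests are asymptotically powerless.*

The same kernel governs principal component analysis.

**Theorem 4** *Let $P_\theta$ instead be the law of the sample covariance eigenvalues of $N$ independent $N(0,U\operatorname{diag}(\theta)U^T)$ vectors, with $n/N\to c_0\in(0,\infty)$. Suppose that the coordinates of $\theta,\theta'$ lie in a fixed compact subset of $(0,\infty)$, and that $n^{-1}\sum_i\delta_{\theta_i}\to\nu$. Then the conclusions of Theorem 1 hold with $\mu(dx)=c_0x^2\nu(dx)$.*

For $\nu=\delta_1$ this gives the power envelope of Onatski et al. (2013, 2014). For general $\nu$, it shows that Dobriban's restriction to linear spectral statistics loses no power among invariant tests against these alternatives. For $\nu=(1-\alpha)\delta_1+\alpha\delta_\ell$, the spectra with $k$ and $k+1$ spikes of size $\ell$ are contiguous whenever
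$$(\ell-1)^2<c_0\big((1-\alpha)^{1/3}+(\alpha\ell^2)^{1/3}\big)^3.$$

## 3. Upper Bounds: Procedures that Attain the Limits

We return to the Wigner model. For $\omega\in D_\mu$ and $z=J_\mu(\omega)$, define the smoothed counting statistic
$$S_\omega=\sum_j\arctan\frac{\eta_j-\operatorname{Re}z}{\operatorname{Im}z}.$$
We use three procedures.

(i) The **smoothed counting test** rejects when a nonnegative combination of the $S_\omega$ is large. It approaches the risk in Theorem 2 when $(k_1-k_0)\lambda$ is bounded. The trace test suffices when this product diverges.

(ii) The **gap estimator** counts the eigenvalues above $J_{\hat\mu}(x_0)$. Here $\hat\mu$ is a pilot estimate of $\mu_\theta$, and $x_0$ is the minimizer in (3).

(iii) The **contour estimator** estimates $n-\sum_i\Phi(\theta_i)$, for a holomorphic $\Phi$ that equals $1$ at $0$ and is small on $[\lambda,\beta]$. It is a plug-in contour integral in the manner of Mestre (2008).

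Appendix F constructs (ii) and (iii).

**Theorem 5** *The following hold with probability tending to one, uniformly over signals with $k=(\alpha+o(1))n$ spikes in $[\lambda,\beta]$.*

*(a) If $\lambda>\lambda_c(\alpha)$, the gap estimator equals $k$. If $\lambda>2$, the choice $x_0=\lambda/2$ works uniformly over all $0\le k\le n$.*

*(b) For every $\varepsilon>0$, a contour estimator has error at most $n^{\gamma^*+\varepsilon}$.*

*Consequently, in problem (U), $\mathrm{Risk}_n^*\to0$ if $\lambda>\lambda_c(\alpha)$, or if $k_1-k_0\ge n^{\gamma^*+\varepsilon}$ for some $\varepsilon>0$.*

Since $\lambda_c(1/2)=2$, Theorems 3 and 5 show that the threshold for recovering an unrestricted rank is exactly $2$. This is twice the threshold for bounded rank, and half the value that Weyl's inequality would require.

## 4. Ideas of Proofs of Main Results

### 4.1. Proof sketch of Theorems 1 and 2

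We never evaluate a spherical integral. Instead we bound the sensitivity of an arbitrary function of the spectrum by its variance. The tool is signed cycles, which Banerjee and Ma (2018) and Sankaranarayanan et al. (2025) combine with the second moment method. Here the cycles are taken in the eigenbasis of the signal. Orthogonal invariance then forces their coefficients to be divided differences of a single function.

**Lemma 6** *(Cycle inequality) Let $\theta$ have distinct coordinates, let $f$ be a bounded function of the spectrum, and set $a(\theta_i)=\operatorname{Cov}_\theta(f,s_i)$. Then*
$$\sum_{m=1}^n\frac2{m\,n^m}\sum^{\neq}_{i_1,\dots,i_m}a[\theta_{i_1},\dots,\theta_{i_m}]^2\le\operatorname{Var}_\theta f.$$

To recover $a$ near a point $z$, we use Newton interpolation with random nodes drawn with weights close to $|z-\theta_j|^{-2}$. The $m$-th term is roughly bounded by $F_\mu(z)^{-m/2}$. This is how $\Omega_\mu$ enters.

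**Lemma 7** *(Holomorphic extension) Let $O$ be open and symmetric, with compact closure in $\Omega_\mu$. There are a neighborhood $\mathcal N$ of $\mu$ and constants $C,c$ with the following property for large $n$. If $\theta,f$ are as in Lemma 6, $\mu_\theta\in\mathcal N$ and $\operatorname{Var}_\theta f\le1$, then some real holomorphic $g$ on $O$ satisfies*
$$|g|\le C,\qquad |g(\theta_i)-a(\theta_i)|\le e^{-c\log^2n}\quad\text{for all }\theta_i\in O.$$

In the limit, Lemma 6 controls the norm
$$\|g\|_\mu^2=\sum_{m\ge1}\frac2m\int g[x_1,\dots,x_m]^2\,d\mu^{\otimes m}.$$
The next lemma connects this norm to $R_\mu$. For real $x$, let $k_\omega(x)=\operatorname{Im}(x-\omega)^{-1}$. Let $E_\mu=\operatorname{supp}\mu\cup\{F_\mu\ge1\}$.

**Lemma 8** *(The kernel) There are vectors $u_\omega$ ($\omega\in D_\mu$) and $w_x$ ($x\in\Omega_\mu\cap\mathbb R$) in a real Hilbert space with the following properties.*

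*(i) $\langle u_\omega,u_{\omega'}\rangle=\langle k_\omega,k_{\omega'}\rangle_\mu$, $\ \langle u_\omega,w_x\rangle=k_\omega(x)$, and $\langle w_x,w_{x'}\rangle=R_\mu(x,x')$.*

*(ii) Each $w_x$ is a limit of finite nonnegative combinations of the $u_\omega$.*

*(iii) If $\mu$ has compact support and $g$ is real holomorphic near $E_\mu$, then $g(x)^2\le R_\mu(x,x)\|g\|_\mu^2$.*

These lemmas bound the Fisher information from above. The statistics $S_\omega$ attain the bound, by a central limit theorem of a known type (Dallaporta and Février, 2019; Ji and Lee, 2020).

**Lemma 9** *(Linear statistics) If $\mu_\theta\to\mu$, then $\max_i|\partial_{\theta_i}\mathbb E_\theta S_\omega-k_\omega(\theta_i)|\to0$. Finite families of the centered $S_\omega$ are asymptotically jointly normal, and $\operatorname{Cov}_\theta(S_\omega,S_{\omega'})\to\langle k_\omega,k_{\omega'}\rangle_\mu$.*

For a finite combination $u=\sum c_lu_{\omega_l}$, write $S(u)=\sum c_lS_{\omega_l}$.

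**Proposition 10** *If $\mu_\theta\to\mu$ and $\theta_i\to x\in\Omega_\mu$ for some $i=i_n$, then*
$$\limsup_n\ \mathbb E_\theta\big(s_i-S(u)+\mathbb E_\theta S(u)\big)^2\le\|w_x-u\|^2.$$

So each such score is close to a linear statistic. Integrating along the segment from $\theta$ to $\theta'$ gives Theorem 1. Lemma 8(ii) makes the optimal test monotone, which handles the composite alternative in Theorem 2.

### 4.2. Proof sketch of Theorems 3 and 5

A bounded holomorphic function of size $1/n$ on $[\lambda,\beta]$ has size $O(n^{-\gamma(\mu)})$ at $0$. By Lemma 7 and duality, the creation of a spike can therefore be hidden by moving the other spikes slightly, at a cost of about $n^{-\gamma(\mu)}$ in total variation. Blaschke products nearly attain this bound and give the matching estimator. Polyanskiy et al. (2017) used complex analysis in a similar way to find minimax exponents in population recovery.

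## 5. A Worked Example

Consider problem (K) with all primary spikes equal to $\lambda<\lambda_c(\alpha)$, so that $\mu=(1-\alpha)\delta_0+\alpha\delta_\lambda$. Then $\Omega_\mu$ is connected, and $J_\mu$ maps $\Omega_\mu^+$ into the lower half-plane. It is real on the boundary, apart from simple poles at $0$ and $\lambda$.

Let $\zeta:\Omega_\mu^+\to\mathbb H$ be conformal with $\zeta(0)=0$ and $\zeta(\lambda)=\infty$. By reflection, $J_\mu=A/\zeta-B\zeta+C$ with $A,B>0$ and $C$ real. Comparing residues and using the Möbius invariance of (2) gives $q_\mu(\lambda)=\lambda^2AB/(\alpha(1-\alpha))$. The critical value of $J_\mu$ has imaginary part $-2\sqrt{AB}$. Hence
$$q_\mu(\lambda)=\frac{\lambda^2\,(\operatorname{Im}J_\mu(z_*))^2}{4\alpha(1-\alpha)},\qquad\text{where } J_\mu'(z_*)=0,\ z_*\in\mathbb H.$$
For $\alpha=1/2$ this becomes
$$q_\mu(\lambda)=\frac{(1+s)(3-s)^3}{16},\qquad s=\sqrt{1+2\lambda^2}.$$
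The table evaluates this formula for testing $n/2$ against $n/2+1$ spikes.

| $\lambda$ | 0.5 | 1 | 1.5 | 1.9 | 1.99 | 2 |
|---|---|---|---|---|---|---|
| Limiting minimax risk | 0.86 | 0.72 | 0.55 | 0.33 | 0.18 | 0 |

## 6. Discussion

A single domain $\Omega_\mu$ determines the threshold for counting spikes, the exact risk below that threshold, and the cost of unknown strengths. Several questions remain open. We have not decided whether exact counting is possible in problem (U) at $\lambda=\lambda_c(\alpha)$, and we have no closed form for the supremum $\gamma^*$. All our results assume Gaussian noise of known variance. Since Lemma 6 uses only invariance and orthogonality, it may have analogues in the remaining models of Johnstone and Onatski (2020).

## References

Z. Bai and J. Silverstein. Exact separation of eigenvalues of large dimensional sample covariance matrices. *Ann. Probab.*, 27, 1999.

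Z. Bai and J. Silverstein. CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.*, 32, 2004.

D. Banerjee and Z. Ma. Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models. Preprint, 2018.

P. Biane. On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.*, 46, 1997.

M. Capitaine, C. Donati-Martin, D. Féral, and M. Février. Free convolution with a semicircular distribution and eigenvalues of spiked deformations of Wigner matrices. *Electron. J. Probab.*, 16, 2011.

S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields*, 143, 2009.

X. Chen and S. Li. Low-degree hardness rules out eigenvalue tests but not eigenvector tests. arXiv:2611.34728, 2026.

H. Choo, Y. Han, and J. O. Lee. Optimal weak detection in non-Gaussian spiked random matrix models via joint linear spectral and entrywise statistics. arXiv:2612.27413, 2026.

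H. W. Chung and J. O. Lee. Weak detection of signal in the spiked Wigner model. *ICML*, 2019.

S. Dallaporta and M. Février. Fluctuations of linear spectral statistics of deformed Wigner matrices. Preprint, 2019.

E. Dobriban. Sharp detection in PCA under correlations: all eigenvalues matter. *Ann. Statist.*, 45, 2017.

A. El Alaoui, F. Krzakala, and M. Jordan. Fundamental limits of detection in the spiked Wigner model. *Ann. Statist.*, 48, 2020.

Z. Fan, Y. Sun, and Z. Wang. Principal components in linear mixed models with general bulk. *Ann. Statist.*, 49, 2021.

A. Guionnet and O. Zeitouni. Large deviations asymptotics for spherical integrals. *J. Funct. Anal.*, 188, 2002.

H. C. Ji and J. O. Lee. Gaussian fluctuations for linear spectral statistics of deformed Wigner matrices. *Random Matrices Theory Appl.*, 9, 2020.

I. Johnstone and A. Onatski. Testing in high-dimensional spiked models. *Ann. Statist.*, 48, 2020.

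J. H. Jung, H. W. Chung, and J. O. Lee. Weak detection in the spiked Wigner model with general rank. arXiv:2001.05676, 2020.

Z. T. Ke. Detecting rare and weak spikes in large covariance matrices. arXiv:1609.00883, 2016.

G. Lawler, O. Schramm, and W. Werner. Conformal restriction: the chordal case. *J. Amer. Math. Soc.*, 16, 2003.

X. Mestre. Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. *IEEE Trans. Inform. Theory*, 54, 2008.

A. Montanari, D. Reichman, and O. Zeitouni. On the limitation of spectral methods. *NeurIPS*, 2015.

A. Onatski, M. Moreira, and M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.*, 41, 2013.

A. Onatski, M. Moreira, and M. Hallin. Signal detection in high dimension: the multispiked case. *Ann. Statist.*, 42, 2014.

Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

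F. Pourkamali, J. Barbier, and N. Macris. Matrix inference in growing rank regimes. arXiv:2306.01412, 2023.

F. Rubio and X. Mestre. Spectral convergence for a general class of random matrices. *Statist. Probab. Lett.*, 81, 2011.

M. Sankaranarayanan, S. S. Mukherjee, and R. Mukherjee. Minimax detection of the number of spikes in large Wigner matrices. Manuscript, 2025.

S. Sheffield. Gaussian free fields for mathematicians. *Probab. Theory Related Fields*, 139, 2007.

B. Virág. Brownian beads. *Probab. Theory Related Fields*, 127, 2003.

## Appendix A. Proof of Lemmas

Throughout the appendices we take $U=I$ and write $\Theta=\operatorname{diag}(\theta)$.

### A.1. Reduction to separated parameters

Let $s(v)=\sum_iv_is_i$ and $\|v\|_\theta=\|s(v)\|_{L^2(P_\theta)}=2\|\partial_v\sqrt{p_\theta}\|_{L^2(P_0)}$. Put $\ell_v=\frac n2\sum_iv_iW_{ii}$, which is $N(0,\frac n2\|v\|_2^2)$. Then
$$s(v)=\mathbb E[\ell_v\mid\eta],\qquad \partial_v\partial_{v'}p_\theta/p_\theta=\mathbb E[\ell_v\ell_{v'}-\mathbb E\ell_v\ell_{v'}\mid\eta].$$
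Jensen's inequality gives $\|\partial_v\partial_{v'}\sqrt{p_\theta}\|_{L^2(P_0)}\le Cn\|v\|_2\|v'\|_2$. Therefore
$$\big|\|v\|_\theta-\|v\|_{\theta'}\big|\le Cn\|v\|_2\|\theta-\theta'\|_2.\tag{4}$$

Call $\theta$ *separated* if its coordinates differ pairwise by at least $n^{-7}$. Adding $jn^{-7}$ to the $j$-th smallest coordinate separates any $\theta$. By (4), this changes $\|v\|_\theta$ by at most $Cn^{-4}\|v\|_2$.

### A.2. Proof of Lemma 6

The function $\mathcal F(M)=\mathbb Ef(M+W)$ is smooth and invariant under orthogonal conjugation. Hence its gradient $\Gamma(M)$ satisfies
$$M\Gamma(M)=\Gamma(M)M.$$
Let $\partial_{ij}$ be the derivative in the direction $e_ie_j^T+e_je_i^T$. For distinct indices, set
$$A(i_1,\dots,i_m)=\big(\partial_{i_1i_2}\cdots\partial_{i_{m-1}i_m}\Gamma(\Theta)\big)_{i_1i_m}.$$
In particular $A(i)=\Gamma(\Theta)_{ii}=a(\theta_i)$.

Apply $\partial_{i_1i_2}\cdots\partial_{i_{m-1}i_m}$ to the commutation relation and read off the $(i_1,i_m)$ entry. A derivative falling on the left factor $M$ contributes only if its edge contains $i_1$, so it is the first edge. A derivative falling on the right factor $M$ contributes only for the last edge. Thus
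$$(\theta_{i_1}-\theta_{i_m})A(i_1,\dots,i_m)=A(i_1,\dots,i_{m-1})-A(i_2,\dots,i_m).$$
This is the recursion for divided differences, so $A(i_1,\dots,i_m)=a[\theta_{i_1},\dots,\theta_{i_m}]$.

Since $2\Gamma_{ij}=\partial_{ij}\mathcal F$, differentiating the Gaussian density gives, for every $m\ge1$,
$$2a[\theta_{i_1},\dots,\theta_{i_m}]=\partial_{i_1i_2}\cdots\partial_{i_mi_1}\mathcal F(\Theta)=n^m\operatorname{Cov}\big(f,\,W_{i_1i_2}\cdots W_{i_mi_1}\big).\tag{5}$$
Products along different cycles are uncorrelated. For $m\ge3$, each has variance $n^{-m}$ and is listed by $2m$ tuples. For $m=1,2$, each has variance $2n^{-m}$ and is listed by $m$ tuples. Bessel's inequality now gives the lemma. ∎

### A.3. Proof of Lemma 7

Fix $z_0\in\bar O$. By monotone convergence there is $\varepsilon>0$ such that $\kappa(x)=(|z_0-x|^2+\varepsilon)^{-1}$ satisfies $\int\kappa\,d\mu>1+2\varepsilon$. For $z$ in a small disc $B$ around $z_0$, we have $|z-x|^2\kappa(x)\le1+\varepsilon$ for all real $x$.

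Cover $\bar O$ by finitely many such discs. Let $\mathcal N$ be the set of measures satisfying the corresponding strict integral inequalities, and put $\kappa_B=\kappa/\int\kappa\,d\mu_\theta$. For a constant $\rho<1$,
$$\int\kappa_B\,d\mu_\theta=1,\qquad\kappa_B\le C,\qquad\int|z-x|^2\kappa_B(x)^2\,d\mu_\theta(x)\le\rho^2\quad(z\in B).\tag{6}$$

Let $m=\lceil\log^2n\rceil$. For each disc, independently draw a list $L_B$ of $m$ independent indices, choosing $j$ with probability $\kappa_B(\theta_j)/n$. With probability $1-O(m^2/n)$, all indices in all lists are distinct. Let $\mathbb E^*$ denote expectation conditional on this event. Let $\Pi_L$ be the polynomial of least degree interpolating $a$ at the nodes in $L$, and put $g_B=\mathbb E^*\Pi_{L_B}$.

For $B\ne B'$, write $L_B$ followed by $L_{B'}$ as $j_1,\dots,j_{2m}$. Newton's formula gives $\Pi_{L_B}=\sum_{r\le m}T_r$ and $\Pi_{L_B\cup L_{B'}}=\sum_{r\le2m}T_r$, where
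$$T_r(z)=a[\theta_{j_1},\dots,\theta_{j_r}]\prod_{l<r}(z-\theta_{j_l}).$$
Apply Cauchy–Schwarz with respect to $\mu_\theta^{\otimes r}$ restricted to distinct tuples. Lemma 6 and (6) give
$$\mathbb E^*|T_r(z)|\le C\sqrt r\,\rho^{r}.$$
This holds on $B$ for $r\le m$, and on $B\cap B'$ for $r\le2m$.

It follows that $|g_B|\le C$ on $B$. On $B\cap B'$, both $g_B$ and $g_{B'}$ are within $C\sqrt m\rho^m$ of $\mathbb E^*\Pi_{L_B\cup L_{B'}}$.

For $\theta_i\in B$, the error $a(\theta_i)-\Pi_{L_B}(\theta_i)$ is zero if $i\in L_B$. Otherwise it equals
$$a[\theta_{j_1},\dots,\theta_{j_m},\theta_i]\prod_{l\le m}(\theta_i-\theta_{j_l}).$$
Fixing the index $i$ costs a factor $n$ in Lemma 6, so $|a(\theta_i)-g_B(\theta_i)|\le C\sqrt{nm}\,\rho^m$.

Finally, take a smooth partition of unity $(\chi_B)$ near $\bar O$, subordinate to the discs, and set $\tilde g=\sum_B\chi_Bg_B$. Since $\sum_B\bar\partial\chi_B=0$ on $O$, we have $|\bar\partial\tilde g|\le C\sqrt m\rho^m$ there. The function
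$$g(z)=\tilde g(z)-\frac1\pi\int_O\frac{\bar\partial\tilde g(\zeta)}{z-\zeta}\,d^2\zeta$$
is holomorphic on $O$ and within $C\sqrt m\rho^m$ of $\tilde g$. Replacing it by $\frac12(g(z)+\overline{g(\bar z)})$ makes it real. ∎

### A.4. Proof of Lemma 8

We drop the subscript $\mu$ from $\Omega,D,J,R$.

**The Gram matrix of the $k_\omega$.** For $\omega,\omega'$ in $D$ or its reflection, put
$$b(\omega,\omega')=\int\frac{d\mu(x)}{(\omega-x)(\omega'-x)}.$$
Then $|b|<1$ and $1-b=(J(\omega)-J(\omega'))/(\omega-\omega')$. The divided differences of $(\omega-x)^{-1}$ are $\prod_l(\omega-x_l)^{-1}$, and $\sum_m\frac2mb^m=-2\log(1-b)$. Using $\operatorname{Im}A\operatorname{Im}B=\frac12\operatorname{Re}(A\bar B-AB)$, we get
$$\langle k_\omega,k_{\omega'}\rangle_\mu=\log\left|\frac{1-b(\omega,\omega')}{1-b(\omega,\bar\omega')}\right|=G_{\mathbb H}(\omega,\omega')-G_D(\omega,\omega').\tag{7}$$
Here $G_{\mathbb H}(\omega,z)=\log|(z-\bar\omega)/(z-\omega)|$ and $G_D(\omega,z)=G_{\mathbb H}(J(\omega),J(z))$ are the Green functions.

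**The Hilbert space.** For open $O\subset\mathbb H$, let $\mathcal D(O)$ be the completion of $C_c^\infty(O)$ for the inner product $\frac1{2\pi}\int\nabla u\cdot\nabla u'$. Let $\mathcal V$ be the closed subspace of $\mathcal D(\mathbb H)$ consisting of functions harmonic in both $D$ and $\Omega^+$. It is orthogonal to $\mathcal D(D)$ and $\mathcal D(\Omega^+)$. This is the decomposition behind the Markov property of the Gaussian free field (Sheffield, 2007).

Extend $G_D$ by zero, and set $u_\omega=G_{\mathbb H}(\omega,\cdot)-G_D(\omega,\cdot)$. This difference is unchanged if the pole is averaged over a small circle around $\omega$. The two averaged potentials lie in $\mathcal D(\mathbb H)$ and $\mathcal D(D)$ respectively. Hence $u_\omega\in\mathcal V$, and the mean value property gives
$$\langle u_\omega,u\rangle=u(\omega)\qquad(u\in\mathcal V).$$

For real $x$ in a component $O$ of $\Omega$, set
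$$w_x(z)=\operatorname{Im}\frac1{x-z}-\mathbf 1_{O^+}(z)\operatorname{Im}\frac{\psi'(x)}{\psi(x)-\psi(z)}.$$
The poles cancel, so near $x$ this function is smooth and vanishes on $\mathbb R$. After a smooth cutoff removes a neighborhood of $x$, the first term lies in $\mathcal D(\mathbb H)$. The second then lies in $\mathcal D(O^+)$ by conformal invariance. Thus $w_x\in\mathcal V$ and $\langle u_\omega,w_x\rangle=w_x(\omega)=k_\omega(x)$. Together with (7), this proves the first two identities in (i).

**A maximum principle.** We claim that if $u\in\mathcal V$ is nonnegative on $D$, then $u\ge0$ on $\mathbb H$.

The negative part $u^-$ vanishes on $D$. It is the limit in $\mathcal D(\mathbb H)$ of the functions $u^-(x+i(1+\varepsilon)y)$ as $\varepsilon\downarrow0$. Each of these vanishes on a neighborhood in $\mathbb H$ of $\mathbb H\setminus\Omega^+$. Multiply it by cutoffs $\chi_j\in C_c^\infty(\mathbb H)$, valued in $[0,1]$, that equal $1$ on an exhausting sequence of compact sets and satisfy $|\nabla\chi_j|\le1/y$. The products have compact support in $\Omega^+$, and they converge by Hardy's inequality $\int u^2/y^2\le4\int|\nabla u|^2$. Therefore $u^-\in\mathcal D(\Omega^+)$, and $\|u^-\|^2=-\langle u,u^-\rangle=0$. This proves the claim.

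Applying the claim to $\pm u$ shows that the $u_\omega$ span a dense subspace of $\mathcal V$. Elements of $\mathcal V$ extend harmonically to $\Omega$ by odd reflection, so $u\mapsto\partial_yu(x)$ is continuous on $\mathcal V$. Since $\partial_yu_\omega(x)=2k_\omega(x)$, density gives
$$\langle w_x,u\rangle=\tfrac12\partial_yu(x)\qquad(u\in\mathcal V).$$
Taking $u=w_{x'}$ yields (1), which completes (i).

If $u\in\mathcal V$ satisfies $\langle u,u_\omega\rangle\ge0$ for all $\omega$, then $u\ge0$ by the claim, and so $\langle w_x,u\rangle\ge0$. The separation theorem for closed convex cones gives (ii).

**Proof of (iii).** For combinations of the $k_\omega$, the inequality follows from (i) and Cauchy–Schwarz. To extend it, use
$$g[x_1,\dots,x_m]=\frac1{2\pi i}\oint g(z)\prod_l(z-x_l)^{-1}\,dz$$
on a contour surrounding the compact set $E_\mu$. On the contour $\max F_\mu<1$. So uniform convergence near $E_\mu$ implies convergence in $\|\cdot\|_\mu$.

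The closed $\delta$-neighborhoods of $E_\mu$ are unions of symmetric vertical segments, so their complements are connected. By Runge's theorem it suffices to treat monomials. For large $\varrho$ and $0<\vartheta<\pi$, we have $\varrho e^{i\vartheta}\in D$ and
$$k_{\varrho e^{i\vartheta}}(x)=\sum_{j\ge0}x^j\varrho^{-j-1}\sin((j+1)\vartheta).$$
The series extends holomorphically to $|x|<\varrho$. Integrating against $\sin((j+1)\vartheta)$ shows that $x^j$ is a uniform limit, near $E_\mu$, of combinations of the $k_\omega$. ∎

### A.5. Proof of Lemma 9

Let $Q(z)=(X-z)^{-1}$ with $|\operatorname{Im}z|\ge y_0>0$. The errors below are in operator norm and are uniform in $\theta$ and $z$. By the Gaussian Poincaré inequality, normalized traces of products of one or two resolvents have variance $O(n^{-2})$.

Gaussian integration by parts gives $\mathbb E[WQ]=-\mathbb E[\tau(Q)Q]-n^{-1}\mathbb EQ^2$. With $\omega_n=z+\mathbb E\tau(Q)$, it follows that
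$$\mathbb EQ=(\Theta-\omega_n)^{-1}+O(n^{-1}),\qquad J_{\mu_\theta}(\omega_n)=z+O(n^{-1}).$$
The function $m_\theta(z)=J_{\mu_\theta}^{-1}(z)-z$ is a Stieltjes transform, so it is Lipschitz away from $\mathbb R$. Hence
$$\mathbb E|\tau(Q(z))-m_\theta(z)|\le C/n\qquad(\operatorname{Im}z\ge y_0).\tag{8}$$

Now let $z=J_\mu(\omega)$. Every limit point of $\omega_n$ lies in $\mathbb H$ and solves $J_\mu(\cdot)=z$, so $\omega_n\to\omega$. The gradient of $S_\omega$ in $X$ is $\operatorname{Im}Q(z)$, which proves the first assertion.

Let $Q'$ be the resolvent at $z'$ of $\Theta+tW+\sqrt{1-t^2}\,W'$, where $W'$ is an independent copy of $W$. The Gaussian covariance identity gives
$$\operatorname{Cov}(S_\omega,S_{\omega'})=2\int_0^1\mathbb E\,\tau(\operatorname{Im}Q\operatorname{Im}Q')\,dt.$$
Put $\xi=\mathbb E\tau(QQ')$. Another integration by parts gives
$$(\Theta-\omega_n)\,\mathbb E[QQ']=(1+t\xi)\,\mathbb EQ'+O(n^{-1}).$$
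Thus $\xi=(1+t\xi)b+o(1)$ with $b=b(\omega,\omega')$, and $2\int_0^1\xi\,dt\to-2\log(1-b)$. The same holds with $\bar z'$ in place of $z'$, so the limiting covariance is (7).

For normality we use Chatterjee (2009). A function $T$ of a standard Gaussian vector is within total variation distance
$$2\sqrt5\,\big(\mathbb E\|\nabla T\|^4\,\mathbb E\|\nabla^2T\|_{op}^4\big)^{1/4}\big/\operatorname{Var}T$$
of a normal law. Any fixed combination of the $S_\omega$ has gradient $O(1)$ and Hessian $O(1/n)$ in the standardized entries. If its variance tends to zero, the limit is degenerate. ∎

## Appendix B. Proof of Proposition 10 and Theorem 1

### B.1. Proof of Proposition 10

We first show that
$$\limsup_n\mathbb E_\theta s_i^2\le R_\mu(x,x).\tag{9}$$
By A.1 we may assume that $\theta$ is separated. Pass to a subsequence attaining the upper limit. Choose bounded $f_n$ with variance at most $1$ whose functions $a_n$ satisfy $a_n(\theta_i)\ge\|s_i\|_{L^2(P_\theta)}-1/n$.

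For $\mu$-almost every $x'$ we have $\liminf_{r\downarrow0}\mu([x'-r,x'+r])/r>0$, and therefore $F_\mu(x')=\infty$. So $\mu$ is carried by $\Omega_\mu\cap\mathbb R$.

Let $\mu'=t\mu|_{K'}$, where $t<1$ and $K'\subset\Omega_\mu\cap\mathbb R$ is compact. Then $E_{\mu'}$ is a compact subset of $\Omega_\mu$. As $t\uparrow1$ and $K'$ exhausts $\Omega_\mu\cap\mathbb R$, the domains $\Omega_{\mu'}$ increase to $\Omega_\mu$. By Carathéodory's kernel theorem, the Riemann maps normalized at $x$ converge locally uniformly. Hence $R_{\mu'}(x,x)\to R_\mu(x,x)$.

Fix $\mu'$ with $x\in\Omega_{\mu'}$, and apply Lemma 7 with $O\supset E_{\mu'}$. By Montel's theorem, a subsequence of the resulting $g_n$ converges locally uniformly to some $g$. Then $a_n(\theta_i)\to g(x)$.

For fixed $m$, the divided differences of $g_n-a_n$ at $m$ distinct nodes in $O$ are at most $(2n^7)^{m-1}e^{-c\log^2n}$, which tends to zero. The divided differences of $g_n$ converge to those of $g$, locally uniformly on $O^m$. Insert a continuous cutoff, compactly supported in $O$ and equal to $1$ on $\operatorname{supp}\mu'$. Tuples with a repeated index have vanishing weight, so weak convergence gives
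$$\int g[x_1,\dots,x_m]^2\,d\mu'^{\otimes m}\le\liminf_n\frac1{n^m}\sum^{\neq}a_n[\theta_{i_1},\dots,\theta_{i_m}]^2.$$
Lemma 6 and Fatou's lemma give $\|g\|_{\mu'}\le1$. By Lemma 8(iii), $g(x)^2\le R_{\mu'}(x,x)$. Letting $\mu'\uparrow\mu$ proves (9).

The expectation in the proposition equals
$$\mathbb E_\theta s_i^2-2\,\partial_{\theta_i}\mathbb E_\theta S(u)+\operatorname{Var}_\theta S(u).$$
By (9) and Lemmas 8 and 9, its upper limit is at most $\|w_x\|^2-2\langle w_x,u\rangle+\|u\|^2$. ∎

### B.2. Proof of Theorem 1

For (a), pass to subsequences along which $\theta_i$ and $\theta_j$ converge. Approximate both scores using Proposition 10 and Lemma 8(ii), and apply Lemma 9.

For (b), put $v=\theta'-\theta$ and $\theta(t)=\theta+tv$. Write $\mathbb E^t$ for expectation under $P_{\theta(t)}$, and set
$$h_n(t)=\sum_i\int_{\theta_i}^{\theta_i(t)}w_x\,dx.$$
Then $\|h_n(1)\|^2=V_n$. The map $x\mapsto w_x$ is continuous because $R_\mu$ is. So $h_n(1)$ stays in a compact set, and we may assume that it converges to some $h$.

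Fix $\varepsilon\in(0,1)$. Choose a measurable map $x\mapsto\tilde w_x$ on $K$ with finitely many values, each a finite combination of the $u_\omega$, such that $\|\tilde w_x-w_x\|\le\varepsilon$. Set $u(t)=\sum_iv_i\tilde w_{\theta_i(t)}$, so that $\|u(t)-h_n'(t)\|\le C\varepsilon$. Decompose
$$\frac d{dt}\log p_{\theta(t)}=A_t+\Delta_t,\qquad A_t=S(u(t))-\mathbb E^tS(u(t)).$$

We have $\mu_{\theta(t_n)}\to\mu$ for every sequence $t_n$. So Proposition 10 and Lemma 9 apply uniformly in $t$. For large $n$ they give
$$\mathbb E^t|\Delta_t|\le C\varepsilon,\qquad \mathbb E^tS_\omega-\mathbb E^0S_\omega=\langle u_\omega,h_n(t)\rangle+o(1).\tag{10}$$
Here and below, $C$ does not depend on $\varepsilon$. It follows that $\mathbb E^0|A_t|\le C$. With $\bar u=\int_0^1u(t)\,dt$, it also follows that
$$\int_0^1A_t\,dt=S(\bar u)-\mathbb E^0S(\bar u)-\frac V2+O(\varepsilon).\tag{11}$$
By Lemma 9, the centered term is asymptotically normal with variance $V+O(\varepsilon)$.

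It remains to control $Y=\int_0^1|\Delta_t|\,dt$ under $P_\theta$. The event $\mathcal A=\{\int_0^1|A_t|\,dt\le L\}$ has probability at least $1-C/L$. On $\mathcal A$, as long as $\int_0^t|\Delta_{t'}|\,dt'\le1$, we have $p_\theta\le e^{L+1}p_{\theta(t)}$. Therefore
$$\mathbb E^0\big[\mathbf 1_{\mathcal A}\min(Y,1)\big]\le e^{L+1}\int_0^1\mathbb E^t|\Delta_t|\,dt\le Ce^{L}\varepsilon.$$
Let $n\to\infty$, then $\varepsilon\to0$, then $L\to\infty$. With (11), this proves the normal limit. Contiguity and the optimal error follow from Le Cam's first lemma and the Neyman–Pearson lemma.

Finally, let $h\ne0$ and let $u$ be a finite combination close to $h$. Consider the test that rejects when
$$S(u)-\mathbb E^0S(u)>\tfrac12\langle u,h\rangle.\tag{12}$$
By (10) and Lemma 9, its sum of errors tends to $\operatorname{erfc}\big(\langle u,h\rangle/(\sqrt8\|u\|)\big)$. This approaches $\operatorname{erfc}(\sqrt{V/8})$ as $u\to h$. If $h=0$, a constant test is optimal. ∎

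## Appendix C. Proof of Theorem 2

Put $r=k_1-k_0$. By passing to subsequences, it suffices to treat three cases.

**Case 1: $r\lambda$ is bounded and $\lim\lambda<\lambda_*$.** Let $\theta'$ replace $r$ zeros by $\lambda$. Within one component,
$$R_\mu(x,x')=-\frac12\,\partial_x\partial_{x'}\log\frac{\psi(x)-\psi(x')}{x-x'}.$$
Hence $V_n=\frac{r^2}2\log(1/q_\mu(\lambda))$, and Theorem 1 gives the lower bound.

Since $\theta'\ge\theta$, Lemma 8(ii) lets us choose $u$ in (12) with nonnegative coefficients. Then $S(u)$ is nondecreasing in every eigenvalue of $X$, and hence in every $\theta_i$. So the type II error over the whole alternative is largest at $\theta'$. This gives the upper bound.

**Case 2: $r\lambda$ is bounded and $\lim\lambda\ge\lambda_*$.** The component of $0$ lies in $\{\operatorname{Re}z<\lambda_*\}$, and Poisson kernels increase with the domain. The quadrant $\mathbb H\cap\{\operatorname{Re}z<\lambda_*\}$ is mapped onto $\mathbb H$ by $-(z-\lambda_*)^2$. So for $\lambda'<\lambda_*$,
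$$q_\mu(\lambda')\le\frac{4\lambda_*(\lambda_*-\lambda')}{(2\lambda_*-\lambda')^2}\longrightarrow0\qquad(\lambda'\uparrow\lambda_*).$$
Replacing $\lambda$ by $\lambda'$ enlarges the alternative. By Case 1 the risk tends to zero, and so does the stated formula.

**Case 3: $r\lambda\to\infty$.** Since $\operatorname{tr}W\sim N(0,2)$, the trace test has risk $\operatorname{erfc}(r\lambda/4)\to0$. Comparing the trace test with Case 1, for $r=1$ and any fixed $x<\lambda_*$, shows that $q_\mu(x)\le e^{-x^2}$. So the formula also tends to zero. ∎

## Appendix D. Proof of Theorem 3

Let $r=k_1-k_0$ and $\gamma=\gamma^*-\varepsilon/2$. Choose $\mu=(1-\alpha)\delta_0+\alpha\nu$ with $\gamma(\mu)>\gamma$.

Let $\phi$ be the Riemann map of the component of $0$. For $\varrho<1$, put $O=\{|\phi|<\varrho\}$, and let $I\subset(\lambda,\beta)\cap O$ be a compact interval. Points are polar. So we can choose $\varrho$ and $I$ large enough that Brownian motion from $0$ hits $I$ before leaving $O$ with probability at least $\gamma$.

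This hitting probability is the Green potential of a positive measure on $I$. In disc coordinates one sees that it increases along the real axis to the left of $I$. So it is at least $\gamma$ throughout $[0,\min I]$. By the two-constants theorem, every holomorphic $g$ with $|g|\le C$ on $O$ satisfies
$$|g(x)|\le C\big(\sup_I|g|\big)^\gamma\le C\big(n^{1-\gamma}\sup_I|g|+n^{-\gamma}\big),\qquad0\le x\le\min I.\tag{13}$$

Take $\mathcal N$ from Lemma 7. Let $\theta^0$ have $n-k_0$ zeros and $\lfloor\delta n\rfloor$ equally spaced spikes in $I$. Place its other spikes in $[\lambda,\beta]$ with limiting law $\nu$. Choose $\delta$ so small that the limit of $\mu_{\theta^0}$ lies in the open set $\mathcal N$.

Call $\theta$ *admissible* if it arises from $\theta^0$ by moving at most $r$ zeros within $[0,\lambda]$ and moving each spike by at most $n^{-\varepsilon/4}$. For large $n$, admissible parameters and their separated versions have empirical measure in $\mathcal N$.

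**Claim.** *If $\theta$ is admissible and $\theta_i\in[0,\lambda]$, there is a vector $v$, supported on coordinates within $n^{-6}$ of $I$, such that*
$$\|v\|_\infty\le Cn^{-\gamma}\log^3n,\qquad\|e_i-v\|_\theta\le Cn^{-\gamma}.$$

By A.1 we may pass to the separated version. Let $f$ be bounded with variance $1$, and let $g$ come from Lemma 7. On $I$, the function $g$ is within $n^{-2}$ of a polynomial of degree $O(\log n)$. By Markov's inequality for the derivative of a polynomial, $|g|\ge\frac12\sup_I|g|-Cn^{-2}$ on a subinterval of length $c/\log^2n$. This subinterval contains at least $n/\log^3n$ coordinates of $\theta$. Hence
$$\sup_I|g|\le\frac{2\log^3n}n\sum_{\theta_j\in I}|a(\theta_j)|+Cn^{-2}.$$
By (13), homogeneity and density, every $f\in L^2(P_\theta)$ satisfies
$$|\mathbb E_\theta fs_i|\le Cn^{-\gamma}\log^3n\sum_{\theta_j\in I}|\mathbb E_\theta fs_j|+Cn^{-\gamma}\|f\|_{L^2}.$$
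The right side is the support function of the closed convex set
$$\Big\{\sum_{\theta_j\in I}v_js_j+\xi:\ \|v\|_\infty\le Cn^{-\gamma}\log^3n,\ \|\xi\|_{L^2}\le Cn^{-\gamma}\Big\}.$$
So $s_i$ belongs to this set, which proves the claim.

Now move $r$ zeros to $\lambda$, one after another. Take steps $\theta\mapsto\theta+\lambda n^{-4}(e_i-v)$, choosing $v$ from the claim at each step. By (4), the bound $\|e_i-v\|_\theta\le Cn^{-\gamma}$ persists during a step.

Each original spike moves by at most $Crn^{-\gamma}\log^3n\le n^{-\varepsilon/4}$ in total, so the path stays admissible. These spikes move only while they are near $I$, so they remain in $[\lambda,\beta]$. The endpoint $\theta^1$ therefore satisfies $H_1$, while $\theta^0$ satisfies $H_0$. Along the path,
$$\|p_{\theta^1}-p_{\theta^0}\|_{L^1(P_0)}\le\int\|\dot\theta(t)\|_{\theta(t)}\,dt\le Crn^{-\gamma}\longrightarrow0.\qquad∎$$

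## Appendix E. Proof of Theorem 4

Redefine $\mu_\theta=N^{-1}\sum_i\theta_i^2\delta_{\theta_i}$. This measure converges to $\mu$, and the weight of each index is of order $1/n$. The proof of Theorem 1 used the model only through (4), Lemma 6 and Lemma 9, so we verify these.

**The bound (4).** The full-data scores are linear combinations of independent centered $\chi^2_N$ variables. The proof in A.1 therefore applies.

**The cycle inequality.** Let $\mathcal F(\Sigma)$ be the mean of $f$ under covariance $\Sigma$. It is smooth and invariant, so the first equality in (5) still holds. By the heat equation, $\partial_{ij}$ acts on the density of the data $(Y_{it})$ as $\sum_{t\le N}\partial_{Y_{it}}\partial_{Y_{jt}}$. Let $Z_i\in\mathbb R^N$ be the standardized rows. Then
$$2a[\theta_{i_1},\dots,\theta_{i_m}]\prod_l\theta_{i_l}=\mathbb E[fC_{\mathbf i}],$$
where $C_{\mathbf i}$ is the Wick ordering of $\langle Z_{i_1},Z_{i_2}\rangle\cdots\langle Z_{i_m},Z_{i_1}\rangle$.

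These variables are centered, and those with different vertex sets are orthogonal. For a reordering $\mathbf j$ of $\mathbf i$, $\mathbb E[C_{\mathbf i}C_{\mathbf j}]$ is a sum over $2^m$ contractions. Each contraction induces a perfect matching of the $2m$ half-edges of $\mathbf i$. It contributes $N^{L}$, where $L$ is the number of loops that this matching forms with the edges of $\mathbf i$.

A matching arises from at most $2m$ pairs of an ordering and a contraction, since a starting half-edge determines the pair. Summing $N^L$ over all perfect matchings gives
$$\mathbb E\|Z_1\|^{2m}=N(N+2)\cdots(N+2m-2)=:N_m.$$
So the Gram matrix of the $C_{\mathbf i}$ of length $m$ has nonnegative entries and row sums at most $2mN_m$. Therefore
$$\sum_m\frac2{mN_m}\sum^{\neq}a[\theta_{i_1},\dots,\theta_{i_m}]^2\prod_l\theta_{i_l}^2\le\operatorname{Var}f.$$
Only $m=O(\log^2n)$ is ever used, and there $N_m=(1+o(1))N^m$. Thus A.3 and B.1 apply with the weight $\theta_j^2/N$ in place of $1/n$.

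**Linear statistics.** Define $S_\omega$ at the point $z=J_\mu(\omega)+c_0\int x\,d\nu$. This relation is the Marchenko–Pastur equation for the companion Stieltjes transform $\underline m(z)=-1/\omega$.

The resolvent $Q$ of the sample covariance matrix $\hat\Sigma$ satisfies $\mathbb EQ_{ii}=-[z(1+\underline m(z)\theta_i)]^{-1}+o(1)$ uniformly in $i$ (Rubio and Mestre, 2011). Hence
$$\partial_{\theta_i}\mathbb ES_\omega=\operatorname{Im}\frac{1+z\,\mathbb EQ_{ii}}{\theta_i}=k_\omega(\theta_i)+o(1).$$

Bai and Silverstein (2004) prove joint asymptotic normality of centered analytic linear statistics. For resolvent traces, their limiting covariance is
$$\frac{2\,\underline m'(z)\underline m'(z')}{(\underline m(z)-\underline m(z'))^2}-\frac2{(z-z')^2}=2\,\partial_z\partial_{z'}\log\frac{\omega-\omega'}{z-z'}.$$
Integrating from infinity gives the covariance $-2\log(1-b(\omega,\omega'))$ for $\operatorname{tr}\log(\hat\Sigma-z)$. The imaginary part of this statistic is $S_\omega$ up to a constant, so the limiting covariance of the $S_\omega$ is (7). Second moments converge by Gaussian concentration, because $S_\omega$ is $O(1)$-Lipschitz in the standardized data. ∎

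## Appendix F. Proof of Theorem 5

### F.1. The pilot estimate

Let $\mathcal P$ be the compact set of probability measures on $\{0\}\cup[\lambda,\beta]$, and put $\hat m(z)=\tau(Q(z))$. Choose $\hat\mu\in\mathcal P$ to minimize
$$\int_1^2|J_\mu^{-1}(iy)-iy-\hat m(iy)|\,dy.$$
The restriction of $J_\mu^{-1}$ to this segment depends continuously and injectively on $\mu$. By compactness and (8), $\hat\mu$ is uniformly consistent for $\mu_\theta$.

If $k_1/n\to\alpha'>\alpha$ along a subsequence, then $\hat\mu(\{0\})$ separates the hypotheses. So the testing statement follows from (a) and (b).

### F.2. The gap estimator

Under either hypothesis of (a), there is a fixed interval $I\subset(0,\lambda)$, centered at $x_0$, on which $F_{\mu_\theta}\le1-c$ for large $n$. For $t\in[0,1]$, the function
$$J_t(x)=x+t\int\frac{d\mu_\theta(x')}{x-x'}$$
has derivative at least $c$ on $I$. Let $\rho_t$ be the free convolution of $\mu_\theta$ with the semicircle law of variance $t$. By Biane's description and scaling, $\rho_t$ gives no mass to $J_t(I)$. So $J_t(x_0)$ is at distance at least $2d$ from $\operatorname{supp}\rho_t$, for a constant $d>0$.

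We use strong asymptotic freeness for the GOE (Fan et al., 2021). For bounded deterministic $\Theta$ and fixed $t,d$, it states that all eigenvalues of $\Theta+\sqrt t\,W$ lie within $d$ of $\operatorname{supp}\rho_t$ with probability tending to one.

Apply this on a fixed fine grid of values of $\sqrt t$. On the event $\|W\|_{op}\le3$, the eigenvalues and $J_t(x_0)$ each move by less than $d/2$ between neighboring grid points. Hence the number of eigenvalues above $J_t(x_0)$ is the same at all grid points, and it equals $k$ at $t=0$. Finally, $J_{\hat\mu}(x_0)-J_1(x_0)\to0$ in probability. This proves (a).

### F.3. The contour estimator

Fix $\mu\in\mathcal P$ with $\mu(\{0\})=1-\alpha$. We first construct an estimator that works when $\mu_\theta$ is near $\mu$.

**The domain.** For $0<\delta<1$, let $\Omega^\delta=\{x+iy:|y|<y_\mu(x)+\delta\}$. This is a simply connected domain containing $\mathbb R$. Brownian motion started on $\partial\Omega_\mu$ immediately hits the open vertical ray leading away from the real axis, on which $|y|>y_\mu(x)$. So the exit times of $\Omega^\delta$ decrease almost surely to the exit time of $\Omega_\mu$ as $\delta\downarrow0$.

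The component of $0$ has only two real boundary points, and they are polar. Hence for small $\delta<1/2$, Brownian motion from $0$ hits $[\lambda,\beta]$ before leaving $\Omega^{2\delta}$ with probability at most $\gamma^*+\varepsilon$.

**The function.** As a function of the starting point, this probability is the Green potential in $\Omega^{2\delta}$ of a finite measure $\sigma$ on $[\lambda,\beta]$. It equals $1$ on that interval. Approximate $\sigma$ weakly by a finite sum $L^{-1}\sum_j\delta_{x_j}$ with $x_j\in[\lambda,\beta]$. For a good enough approximation, the potential is at most $\gamma^*+2\varepsilon$ at $0$. By lower semicontinuity of the Green function and compactness, it is also at least $1-\varepsilon$ on $[\lambda,\beta]$.

Let $B_0$ be the real Blaschke product on $\Omega^{2\delta}$ with zeros $x_j$, so that this potential is $-L^{-1}\log|B_0|$. Set
$$B=B_0^{\lceil(\log n)/L\rceil},\qquad\Phi(z)=\frac{9B(z)}{(9+z^2)B(0)}.$$
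Then $\Phi(0)=1$, and
$$|\Phi|\le Cn^{\gamma^*-1+3\varepsilon}\ \text{ on }[\lambda,\beta],\qquad|\Phi(z)|\le\frac{Cn^{\gamma^*+2\varepsilon}}{1+|z|^2}\ \text{ on }\Omega^{2\delta}.\tag{14}$$
Hence $\sum_i\Phi(\theta_i)=n-k+O(n^{\gamma^*+3\varepsilon})$.

Multiply $\Phi$ by a fixed Lipschitz cutoff that equals $1$ on $\Omega^\delta$ and vanishes outside $\Omega^{3\delta/2}$. By Cauchy's estimate, the resulting function $\tilde\Phi$ and its gradient obey the second bound in (14) on all of $\mathbb C$.

**The estimator.** On $\mathbb H\setminus\Omega^\delta$, $\operatorname{Im}J_\mu$ is bounded below by some $3y_0>0$. For $\mu_\theta$ in a neighborhood of $\mu$ in $\mathcal P$, we have $\operatorname{Im}J_{\mu_\theta}\ge2y_0$ there. So $z\mapsto z+m_\theta(z)$ maps the line $\mathbb R+iy_0$ into $\Omega^\delta$. Cauchy's formula on the image curve and its reflection gives
$$\sum_i\Phi(\theta_i)=\frac n\pi\operatorname{Im}\int_{\mathbb R+iy_0}\tilde\Phi\big(z+m_\theta(z)\big)\,m_\theta(z)\,\big(1+m_\theta'(z)\big)\,dz.$$
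Define $n-\hat k_\mu$ by replacing $m_\theta$ with $\hat m$ on the right side.

Both functions and their derivatives are bounded on the line. By (8) and Cauchy's estimate, $\mathbb E|\hat m-m_\theta|+\mathbb E|\hat m'-m_\theta'|\le C/n$ there. Therefore
$$\mathbb E|\hat k_\mu-k|\le Cn^{\gamma^*+3\varepsilon},$$
uniformly for $\mu_\theta$ in the neighborhood.

Finitely many such neighborhoods cover the compact set $\{\mu\in\mathcal P:\mu(\{0\})=1-\alpha\}$. Select one that contains a ball of fixed small radius around $\hat\mu$, and use its estimator. With probability tending to one, such a neighborhood exists and contains $\mu_\theta$. Markov's inequality and a finite union bound then show that the error is at most $n^{\gamma^*+4\varepsilon}$ with probability tending to one. Since $\varepsilon$ is arbitrary, this proves (b). ∎
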